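# Approximate regularity in disjunctive optimization: flatness, genericity thresholds, and application to MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** AM- and AS-regularity are the weakest constraint qualifications under which approximate Mordukhovich-stationarity and strict approximate strong stationarity imply their exact counterparts. We ask how far they extend beyond the corresponding Mangasarian–Fromovitz conditions for disjunctive systems with $\ell$ constraint functions of class $C^\infty$ in $n\ge\ell$ variables. First, we show that they force every abnormal combination of the constraints to be constant along a submanifold up to an error of order five and six, respectively. Both orders are sharp. Second, for every disjunctive set, we compute the number of parameters a generic family needs before AS-regularity can hold without its Mangasarian–Fromovitz condition. For complementarity constraints, this number is an explicit polynomial in $n$ with leading term $n^5/120$, and it is also the exact number for AM-regularity if $n\ge 2\ell^2$. In contrast, the subset Mangasarian–Fromovitz condition of Käming and Mehlitz needs exactly $n-\ell+2$ parameters for these constraints.

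**MSC (2020):** 49J53, 58K40, 90C30, 90C31, 90C33, 90C46

## 1 Introduction

This paper studies qualification conditions for the disjunctive problem

$$\min_x\ f(x)\quad\text{s.t.}\quad F(x)\in\Gamma, \tag{DP}$$

where $f\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^\ell$ are smooth and $\Gamma$ is a nonempty union of finitely many convex polyhedral sets, see [7]. Standard nonlinear programs and mathematical problems with complementarity constraints (MPCCs) are of this type.

Every local minimizer of (DP) is approximately Mordukhovich-stationary (AM-stationary). The weakest condition on the constraints under which this yields M-stationarity is AM-regularity, see [12] and, for MPCCs, [2, 13]. It extends the cone-continuity property from [3]. Käming and Mehlitz [11] added a parallel pair of notions for strong (S-) stationarity, called SAS-stationarity and AS-regularity. Building on [10], they also introduced the subset Mangasarian–Fromovitz condition (subMFC), which inspects a single approximately stationary sequence and depends on the objective function. They showed that AM-regularity, AS-regularity, and subMFC are pairwise independent [11, Example 3.13, Proposition 4.10].

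All three conditions are designed for points where classical conditions of Mangasarian–Fromovitz type fail, and examples show that they can hold there. Examples do not tell us how much has been gained. We measure the gain by the number of parameters a family of problems needs in order to contain such a point in a way that perturbations cannot remove. We call this number a *threshold*.

This way of measuring degeneracy is classical. Linear independence conditions hold generically [15, 16], and generic one-parameter families are described in [9]. The closest work we know is that of Hamada, Hayano, and Teramoto [8]. For nonlinear programs, they decide the linear independence, Mangasarian–Fromovitz, Abadie, and Guignard conditions in generic families with up to four parameters, and find that Guignard's condition already holds there at points where all the others fail. They do not treat approximate regularity. To our knowledge, its threshold has not been determined before, even for the cone-continuity property.

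The threshold turns out to be very large, because approximate regularity hides a condition of high order (Theorem 3.5). Assume $n\ge\ell$, set $d:=n-\ell+1$, and define

$$\kappa(n,\ell):=\binom{d+5}{5}+(\ell-1)\binom{d+3}{3}+\binom{\ell}{2}d-d+1. \tag{1.1}$$

We compute the threshold of AS-regularity for every $\Gamma$ (Theorem 4.2). It is at least $\kappa(n,\ell)$, with equality for MPCCs and for nonlinear programs with at least two inequalities. The threshold of AM-regularity is at least $\kappa(n,\ell)-O(n^3)$ for fixed $\ell$. It always exceeds $d^4/24$, and this bound is asymptotically attained when $\ell$ may grow with $d$ (Theorem 4.5). For MPCCs with $n\ge2\ell^2$, it equals $\kappa(n,\ell)$, whereas the threshold of subMFC is $d+1$ (Theorems 5.1 and 5.2). For one complementarity constraint in ten variables, the Mangasarian–Fromovitz conditions fail persistently with one parameter, subMFC first covers such a failure with 10 parameters, and AM- and AS-regularity first do so with 2223.

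Since AM- and AS-regularity are the weakest conditions of their kind, the lower bounds apply to every constraint qualification that turns AM- or SAS-stationarity into exact stationarity. The gain achieved by subMFC therefore cannot be matched by such a condition on the constraints alone. These statements concern generic smooth data. They do not question the use of approximate regularity for structured data, such as affine constraints, where it always holds.

Section 2 collects the tools we need. The flatness results are proved in Section 3 and converted into thresholds in Section 4. Section 5 treats MPCCs and subMFC, and Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Fundamental notation

Smooth means of class $C^\infty$, and a form is a homogeneous polynomial. For maps $\alpha,\beta$ defined near the origin, $\alpha=o(\|\beta\|)$ means that, for each $\varepsilon>0$, we have $\|\alpha\|\le\varepsilon\|\beta\|$ on some neighborhood of the origin. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\operatorname{ri}$ for the relative interior. Basic facts on the dimension of semialgebraic sets are used as in [4].

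### 2.2 Variational analysis

Let $\widehat N_\Gamma$ and $N_\Gamma$ denote the regular and the limiting normal cone [14]. For a feasible point $\bar x$ of (DP), set

$$K^S:=\widehat N_\Gamma(F(\bar x))\subset K^M:=N_\Gamma(F(\bar x)).$$

The cone $K^S$ is convex polyhedral, and $K^M$ is a finite union of such cones.

Fix affine inequalities describing the polyhedra that make up $\Gamma$. Their sign patterns partition $\Gamma$ into finitely many relatively open convex polyhedra, called *cells*. If $y,y'$ lie in the same cell $\sigma$, then $\Gamma-y$ and $\Gamma-y'$ coincide near the origin. Hence both normal cones are constant on $\sigma$ and orthogonal to it. We denote them by $K^S_\sigma$ and $K^M_\sigma$ and note that

$$\dim\operatorname{span}K^S_\sigma\le\dim\operatorname{span}K^M_\sigma\le\operatorname{codim}\sigma. \tag{2.1}$$

**Definition 2.1.** Let $\bar x$ be feasible and $K\in\{K^M,K^S\}$.

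(a) The point $\bar x$ is *$K$-regular* if $\limsup_{x\to\bar x}F'(x)^\top K\subset F'(\bar x)^\top K$, where the outer limit is that of Painlevé and Kuratowski. This is called *AM-regularity* for $K=K^M$ and *AS-regularity* for $K=K^S$.

(b) A vector $\lambda\in K\setminus\{0\}$ with $F'(\bar x)^\top\lambda=0$ is *abnormal*. We say that *GMFCQ* holds if $K^M$ contains no abnormal vector, and that *S-MFCQ* holds if $K^S$ contains none.

(c) The point $\bar x$ is *M-exceptional* if it is AM-regular and violates GMFCQ. It is *S-exceptional* if it is AS-regular and violates S-MFCQ.

Part (a) agrees with [11, Definition 3.11] by [11, Proposition 3.12]. The point $\bar x$ is M- or S-stationary if $-\nabla f(\bar x)$ belongs to the right-hand side of the respective inclusion, and AM- or SAS-stationary if it belongs to the left-hand side [11, Section 3]. Linear objectives show that $K$-regularity is the weakest condition on the constraints under which the approximate notion implies the exact one.

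We will repeatedly use the following observation. Suppose that $x^k\to\bar x$, $\lambda^k\in K$, and $F'(x^k)^\top\lambda^k\to\xi$. If $\{\lambda^k\}$ has a bounded subsequence, then $\xi\in F'(\bar x)^\top K$. Otherwise, every cluster point of $\lambda^k/\|\lambda^k\|$ is abnormal. In particular, GMFCQ implies AM-regularity, and S-MFCQ implies AS-regularity.

### 2.3 Generic families

A *$b$-parameter family* is an element of $C^\infty(\mathbb R^n\times\mathbb R^b,\mathbb R^\ell)$, and its *members* arise by fixing the second argument. With the Whitney topology, the families form a Baire space. A property is *generic* if it holds outside a meager set.

**Definition 2.2.** The *threshold* $\tau_M(\Gamma,n)$ is the least $b\ge0$ for which the $b$-parameter families having a member with an M-exceptional point form a nonmeager set. It is $\infty$ if there is no such $b$. The threshold $\tau_S(\Gamma,n)$ is defined likewise with S-exceptional points.

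Thus, if $b<\tau_M(\Gamma,n)$, then AM-regularity and GMFCQ are equivalent at every feasible point of every member of a generic $b$-parameter family.

Let $\operatorname{jet}^\iota F(x)$ collect the derivatives of $F$ at $x$ of orders $0,\dots,\iota$, and let $J^\iota$ be the vector space of all such jets.

**Lemma 2.3.**

(a) If $\Sigma\subset J^\iota$ is semialgebraic of codimension greater than $n+b$, then no member of a generic $b$-parameter family has a jet in $\Sigma$.

(b) Let $\Theta$ be a smooth $\mathbb R^L$-valued map defined near $\operatorname{jet}^\iota F(0)$ which vanishes and is a submersion there. Suppose that $x\mapsto\Theta(\operatorname{jet}^\iota F(x))$ has an injective derivative at $0$. Then, for each neighborhood $O$ of $\operatorname{jet}^\iota F(0)$, all families in some nonempty open set of $(L-n)$-parameter families have a member with a jet in $O\cap\Theta^{-1}(0)$.

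*Proof.* For (a), decompose $\Sigma$ into finitely many manifolds and apply Thom's jet transversality theorem [6, Chapter II, §4]. For (b), choose polynomial maps $P_1,\dots,P_{L-n}$ such that

$$(x,\theta)\mapsto\Theta\Bigl(\operatorname{jet}^\iota\bigl(F+\textstyle\sum_i\theta_iP_i\bigr)(x)\Bigr)$$

has a nonsingular derivative at the origin. This nondegenerate zero persists under small perturbations of the family. ∎

The next two classical facts are needed only for Theorem 5.1. The *Milnor number* of a smooth function germ at $0\in\mathbb R^d$ is the dimension of the algebra of smooth germs modulo the ideal generated by the first partial derivatives of that germ.

**Lemma 2.4.**

(a) For all $d$ and $L$, there is $\iota$ such that the $\iota$-jets of germs with infinite Milnor number lie in an algebraic set of codimension at least $L$.

(b) If $\varphi(u,z)$ is smooth and $\varphi(\cdot,0)$ has finite Milnor number, then there is a neighborhood of the origin in which $\nabla_u\varphi(\cdot,z)$ has finitely many zeros for each $z$.

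Assertion (a) is due to Tougeron, see [17, §5]. Assertion (b) is the bound on the number of preimages under a finite map germ [6, Chapter VII, §2], applied to $(u,z)\mapsto(\nabla_u\varphi(u,z),z)$.

## 3 Flatness properties of approximately regular systems

Throughout this section, $\bar x$ is feasible, $K\in\{K^M,K^S\}$, and

$$E:=\operatorname{span}K,\qquad r:=\dim F'(\bar x)^\top E,\qquad d:=n-r.$$

We call $r$ the *rank*. If $K$ contains an abnormal vector, then $r\le\dim E-1$, so that $d\ge n-\ell+1$.

Given a subspace $V\subset E$, set $a:=\dim F'(\bar x)^\top V$ and $c:=r-a$. Choose $\eta_1,\dots,\eta_r\in E$ with linearly independent images under $F'(\bar x)^\top$ such that $\eta_{c+1},\dots,\eta_r\in V$. The functions

$$z_i:=\eta_i^\top(F(x)-F(\bar x)),\qquad i=1,\dots,r,$$

together with a vector $u$ of $d$ suitable components of $x-\bar x$, are local coordinates. We split $z=(v,w)\in\mathbb R^c\times\mathbb R^a$ and call $(u,v,w)$ a *chart adapted to $V$*.

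Let $\varphi_\lambda(u,v,w)$ be the function $\lambda^\top(F(x)-F(\bar x))$ written in this chart. By the chain rule, $K$-regularity is invariant under the change of coordinates. It states that all limits of $\nabla\varphi_{\lambda^k}(u^k,z^k)$ with $\lambda^k\in K$ and $(u^k,z^k)\to0$ belong to

$$D:=\{\nabla\varphi_\lambda(0)\mid\lambda\in K\}\subset\{0\}^d\times\mathbb R^r.$$

We begin by testing this property with multipliers close to an abnormal ray.

**Lemma 3.1.** Let $\bar x$ be $K$-regular, and let $\lambda$ be abnormal and interior to $K\cap V$ relative to $V$. Put $\varphi:=\varphi_\lambda$. Then every cluster point of $\nabla_{u,v}\varphi/\|\nabla_{u,v}\varphi\|$ at the origin has the form $(0,\omega)$ with

$$\{0\}\times\{\omega\}\times\mathbb R^a\subset D.$$

In particular,

$$\nabla_u\varphi=o(\|\nabla_v\varphi\|). \tag{3.1}$$

*Proof.* Let $(u^k,z^k)\to0$ generate the cluster point. Then $t_k:=1/\|\nabla_{u,v}\varphi(u^k,z^k)\|\to\infty$. For any $\beta\in\mathbb R^a$, the vectors

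$$\lambda^k:=t_k\Bigl(\lambda+\sum_{i=1}^a\bigl(\beta_i/t_k-\partial_{w_i}\varphi(u^k,z^k)\bigr)\eta_{c+i}\Bigr)$$

eventually belong to $K$, because the sum lies in $V$ and tends to zero. Moreover,

$$\nabla\varphi_{\lambda^k}(u^k,z^k)=\bigl(t_k\nabla_{u,v}\varphi(u^k,z^k),\beta\bigr).$$

The limit belongs to $D$, which proves the first claim. If (3.1) failed, some cluster point would have a nonzero $u$-component. ∎

We assign weight one to the components of $u$ and weight two to those of $z$. A monomial is called *low* if it has weight at most five and contains a component of $u$ or $v$. The following argument explains these weights.

**Lemma 3.2.** Let $\varphi$ be smooth with $\nabla\varphi(0)=0$. Suppose that (3.1) holds and that, for some $\gamma\in\mathbb R^c$,

$$\|\nabla_v\varphi\|\le\gamma^\top\nabla_v\varphi\quad\text{near the origin}. \tag{3.2}$$

Then the Taylor series of $\varphi$ contains no low monomial.

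*Proof.* The function $\gamma^\top\nabla_v\varphi$ is nonnegative and vanishes at the origin, so it is $O(\|(u,z)\|^2)$. Thus,

$$\nabla_v\varphi=O(\|(u,z)\|^2),\qquad\nabla_u\varphi=o(\|(u,z)\|^2).$$

This excludes the monomials of degree at most two containing $v$, and those of degree at most three containing $u$. In particular, $\gamma^\top\nabla_v\varphi(u,0)=O(\|u\|^3)$. A nonnegative cubic form is zero, so this improves to $O(\|u\|^4)$. By (3.2), monomials of type $vu^3$ are absent as well.

We have now excluded the types $v$, $vu$, $vu^2$, $vu^3$, $vz$, and $vzu$, which are all low monomials containing $v$. Hence $\nabla_v\varphi(tu,t^2z)=O(t^4)$ for fixed $(u,z)$. By (3.1), $\nabla_u\varphi(tu,t^2z)=o(t^4)$, which excludes all low monomials containing $u$. ∎

For the convex cone $K^S$, condition (3.2) is automatic once $V$ is chosen properly. Our choice corresponds to the subspace component used for nonlinear programs in [1].

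**Lemma 3.3.** Let $\bar x$ be S-exceptional and $K=K^S$. Let $K_0$ be the smallest face of $K$ containing $\Lambda:=K\cap\ker F'(\bar x)^\top$, and use a chart adapted to $V:=\operatorname{span}K_0$. Then the following hold for every $\lambda\in V$.

(a) The Taylor series of $\varphi_\lambda$ contains no low monomial.

(b) If $c=0$ or if $K$ has at most one facet, then $\nabla_u\varphi_\lambda$ vanishes near the origin.

*Proof.* We have $\operatorname{ri}\Lambda\subset\operatorname{ri}K_0$. Hence $V=K_0-\Lambda$, and $\operatorname{ri}\Lambda$ spans $V\cap\ker F'(\bar x)^\top$. The vectors $\eta_{c+1},\dots,\eta_r$ span a complement of this space in $V$, and both assertions are trivial for them. By linearity, we may assume $\lambda\in\operatorname{ri}\Lambda\setminus\{0\}$.

From $V=K_0-\Lambda$ we get $F'(\bar x)^\top V\subset F'(\bar x)^\top K$. If $\vartheta,\vartheta'\in K$ have opposite images under $F'(\bar x)^\top$, then $\vartheta+\vartheta'\in K_0$, so $\vartheta\in K_0$. Thus $F'(\bar x)^\top V$ is the lineality space of $F'(\bar x)^\top K$. In the chart, this means

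$$D=\{0\}\times D_0\times\mathbb R^a$$

with a pointed polyhedral cone $D_0$. Choose $\gamma$ with $\gamma^\top\omega\ge2\|\omega\|$ on $D_0$. Lemma 3.1 gives (3.1) and (3.2), and Lemma 3.2 gives (a).

If $c=0$, then (b) follows from (3.1). If $c>0$ and $K$ has at most one facet, then $K$ is a half-space of $E$ with boundary $K_0$. Consequently, (3.2) holds for both $\lambda$ and $-\lambda$ with the same $\gamma$. This gives $\nabla_v\varphi_\lambda=0$ near the origin, and (3.1) applies again. ∎

Without convexity, (3.2) may fail, and we use a Lyapunov–Schmidt reduction instead. Let $\lambda$ be abnormal, $V:=\mathbb R\lambda$, and $\varphi:=\varphi_\lambda$, so that $z=v$. Given a splitting $z=(z',z'')$ with nonsingular $\nabla^2_{z'z'}\varphi(0)$, solve $\nabla_{z'}\varphi=0$ locally for $z'=\zeta(u,z'')$ and set

$$\psi(u,z''):=\varphi(u,\zeta(u,z''),z''). \tag{3.3}$$

Either block may be empty. Since $\nabla^2_{zz}\varphi(0)$ is symmetric, there is a splitting for which the length of $z'$ equals the rank of this matrix. We call such a splitting *maximal*.

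**Lemma 3.4.** Let $\bar x$ be $K$-regular, let $\lambda\in K$ be abnormal, and use a maximal splitting. Then $\partial_u\zeta(0)=0$, and there are a vector $P$ of cubic forms and a quintic form $R$ such that

$$\nabla_{z''}\psi(u,0)=P(u)+O(\|u\|^4),\qquad\psi(u,0)=R(u)+O(\|u\|^6).$$

Moreover, $\nabla R(u)=0$ whenever $P(u)=0$.

*Proof.* By (3.1), the rows of $\nabla^2\varphi(0)$ belonging to $u$ vanish. Hence $\partial_u\zeta(0)=0$, and the Schur complement $\nabla^2\psi(0)$ is zero by maximality. Along $z'=\zeta(u,z'')$, we have $\nabla\psi=\nabla_{u,z''}\varphi$. So (3.1) becomes

$$\nabla_u\psi=o(\|\nabla_{z''}\psi\|). \tag{3.4}$$

It follows that $\nabla_u\psi=o(\|(u,z'')\|^2)$, so the cubic part of $\psi$ does not depend on $u$. This gives the first expansion. Now (3.4) yields $\nabla_u\psi(u,0)=o(\|u\|^3)$, which gives the second. If $P(u)=0$, then (3.4) yields $\nabla_u\psi(tu,0)=o(t^4)$, that is, $\nabla R(u)=0$. ∎

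In the original coordinates, these findings read as follows.

**Theorem 3.5.** Let $\bar x$ be $K$-regular, and let $\lambda\in K$ be abnormal. There is a smooth $d$-dimensional manifold through $\bar x$, with tangent space $(F'(\bar x)^\top E)^\perp$, along which the following estimates hold.

(a) If $K=K^M$, then $F'(x)^\top\lambda=O(\|x-\bar x\|^3)$ and $\lambda^\top(F(x)-F(\bar x))=O(\|x-\bar x\|^5)$.

(b) If $K=K^S$, then $F'(x)^\top\lambda=O(\|x-\bar x\|^4)$ and $\lambda^\top(F(x)-F(\bar x))=O(\|x-\bar x\|^6)$.

*Proof.* For (a), apply Lemma 3.4 and take the manifold of points $(u,\zeta(u,0),0)$. For (b), apply Lemma 3.3(a), recall that $\nabla\varphi_\lambda(0)=0$, and take the manifold $z=0$. ∎

The next two examples show that none of the four exponents can be increased.

**Example 3.6.** Let $\Gamma:=\mathbb R^2_-$ and, for $(u,v)\in\mathbb R^2\times\mathbb R$,

$$F(u,v):=(v,\varphi(u,v)),\qquad\varphi(u,v):=v^3+v\|u\|^4+u_1^6.$$

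At the origin, $\lambda=(0,1)$ is abnormal and $D=\{0\}^2\times\mathbb R_+$. With $\rho:=(\|u\|^4+v^2)^{1/4}$, we have $\partial_v\varphi\ge\rho^4$ and $\nabla_u\varphi=O(\rho^5)$. Hence every limit of vectors $(t\nabla_u\varphi,\alpha+t\partial_v\varphi)$ with $\alpha,t\ge0$ and $(u,v)\to0$ lies in $D$. So the origin is AS-regular.

Since $\|\nabla\varphi\|\ge\|u\|^4$, the exponent four is sharp. A manifold tangent to $\{v=0\}$ is a graph $v=Q(u)+O(\|u\|^3)$ with a quadratic form $Q$. On it, the sextic part of $\varphi$ is $Q^3+Q\|u\|^4+u_1^6$. If this vanished, then $Q$ would divide $u_1^6$, so $Q=\alpha u_1^2$ with $\alpha\ne0$. But then the term $\alpha u_1^2u_2^4$ remains. Thus the exponent six is sharp.

**Example 3.7.** Let $d\ge1$, $\ell:=d+2$, $n:=2d+1$, and

$$\Gamma:=(\mathbb R^{d+1}\times\mathbb R_-)\cup(\{0\}^{d+1}\times\mathbb R).$$

Then $N_\Gamma(0)=(\{0\}^{d+1}\times\mathbb R_+)\cup(\mathbb R^{d+1}\times\{0\})$. For $u\in\mathbb R^d$, $z=(z_0,\dots,z_d)$, and any quintic form $R$, set

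$$F(u,z):=(z,\varphi(u,z)),\qquad\varphi(u,z):=z_0^3+\sum_{i=1}^d\bigl(z_0z_i^2+z_iu_i^3\bigr)+R(u).$$

At the origin, $e_\ell$ is abnormal and $D=\{0\}^d\times\mathbb R^{d+1}$.

In this example, give $u$ weight two and $z$ weight three, and put $\rho:=\|u\|^{1/2}+\|z\|^{1/3}$. The map $\nabla_z\varphi$ is homogeneous of weight six and vanishes only at the origin. Hence $\|\nabla_z\varphi\|\ge\varepsilon\rho^6$ for some $\varepsilon>0$, while $\nabla_u\varphi=O(\rho^7)$. So the origin is AM-regular, and the exponent three is sharp.

On a manifold tangent to $\{z=0\}$, the quintic part of $\varphi$ is $R+\sum_iQ_iu_i^3$ with quadratic forms $Q_i$. It cannot vanish if $d\ge3$ and $R=u_1^2u_2^2u_3$. Thus the exponent five is sharp.

## 4 Genericity thresholds for disjunctive optimization problems

From now on, we assume $n\ge\ell$ unless stated otherwise.

### 4.1 The threshold for AS-regularity

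Define

$$\nu(d,r):=\binom{d+5}5+r\binom{d+3}3+\binom{r+1}2d.$$

There are $\nu(d,r)+\binom{r+1}2$ monomials of weight at most five in $(u,z)\in\mathbb R^d\times\mathbb R^r$. Raising the weight of a variable cannot increase this count. Hence $r\mapsto\nu(n-r,r)$ is strictly decreasing.

Exactly $\binom{a+2}2$ of these monomials depend on $w$ alone, including the constant. So, if $c\ge1$, there are at least $\nu(d,r)$ low monomials, with equality for $c=1$. The next lemma shows that their coefficients give independent conditions.

**Lemma 4.1.** Fix linearly independent vectors $\eta_0,\dots,\eta_r\in\mathbb R^\ell$ and the components of $x-\bar x$ that form $u$. On the open semialgebraic subset of $J^\iota$ where $(u,z)$ is a chart, the value $F(\bar x)$ and the Taylor coefficients of $\varphi_{\eta_0}$ of degrees $1,\dots,\iota$ together define a rational submersion.

*Proof.* Rationality follows from the chain rule. Choose $\hat y$ orthogonal to $\eta_1,\dots,\eta_r$ with $\eta_0^\top\hat y=1$. For a smooth function $\chi$ with $\chi(\bar x)=0$, adding $\chi\hat y$ to $F$ preserves the value and the chart, and adds $\chi$ to $\varphi_{\eta_0}$. Adding a constant to $F$ changes only the value. ∎

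We can now compute the threshold for an arbitrary disjunctive set.

**Theorem 4.2.** Let $n\ge\ell$. Let $\mathcal C$ be the set of cells $\sigma$ for which $K^S_\sigma$ has at least two facets, and put $r_\sigma:=\dim K^S_\sigma-1$. Then, with $\min\emptyset:=\infty$,

$$\tau_S(\Gamma,n)=\min_{\sigma\in\mathcal C}\bigl\{\nu(n-r_\sigma,r_\sigma)+\operatorname{codim}\sigma\bigr\}-n.$$

If this number is finite, then all families in some nonempty open set of $\tau_S(\Gamma,n)$-parameter families have a member with an S-exceptional point.

*Proof.* **Lower bound.** Let $b$ be smaller than the right-hand side, and fix $\iota>\max\{5,n+b\}$. For each cell $\sigma$ and each face $K_0$ of $K^S_\sigma$, fix a basis of $\operatorname{span}K^S_\sigma$ that contains a basis of $V=\operatorname{span}K_0$.

Consider an S-exceptional point with $F(\bar x)\in\sigma$, and let $K_0$ be as in Lemma 3.3. We can choose $\eta_1,\dots,\eta_r$ from the fixed basis. Since $a<\dim V$, some basis vector $\eta_0\in V$ remains unused. Only finitely many choices of these data and of $u$ are possible.

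If $c=0$ or $\sigma\notin\mathcal C$, then the coefficients of $u_1,\dots,u_1^\iota$ in $\varphi_{\eta_0}$ vanish by Lemma 3.3(b). Here we use $d\ge1$. By Lemma 4.1, this confines the jet to a set of codimension at least $\iota$.

Otherwise, Lemmas 3.3(a) and 4.1 confine the jet to a set of codimension at least

$$\nu(n-r,r)+\operatorname{codim}\sigma\ge\nu(n-r_\sigma,r_\sigma)+\operatorname{codim}\sigma>n+b.$$

Lemma 2.3(a) gives the lower bound.

**Upper bound.** Fix $\sigma\in\mathcal C$, and write $K:=K^S_\sigma$ and $r:=r_\sigma$. Choose a facet $K_0$ of $K$. It is not a subspace, since $K$ is not a half-space of its span. Therefore,

$$-\lambda\notin K\qquad\text{for all }\lambda\in\operatorname{ri}K_0. \tag{4.1}$$

Choose $\eta_0\in\operatorname{ri}K_0$, complete it to a basis $\eta_0,\eta_2,\dots,\eta_r$ of $V:=\operatorname{span}K_0$, and choose $\eta_1\in K\setminus V$. Write $x=(u,v,w)\in\mathbb R^{n-r}\times\mathbb R\times\mathbb R^{r-1}$, and take a polynomial map $F_0$ with $F_0(0)\in\sigma$ for which

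$$(\varphi_{\eta_1},\dots,\varphi_{\eta_r})=(v,w),\qquad\varphi_{\eta_0}=v^3+v\|w\|^2+v\|u\|^4.$$

Let $\Theta$, defined near $\operatorname{jet}^6F_0(0)$, consist of $\operatorname{codim}\sigma$ affine equations placing the value in the affine hull of $\sigma$, and of the $\nu(n-r,r)$ coefficients of low monomials in $\varphi_{\eta_0}$. By Lemma 4.1, it is a submersion.

Suppose that the derivative of $x\mapsto\Theta(\operatorname{jet}^6F_0(x))$ at $0$ annihilates $(\dot u,\dot v,\dot w)$. Since $K$ is orthogonal to $\sigma$, the affine equations give $(\dot v,\dot w)=0$. The coefficient of $vu_i^3$ then changes at the rate $4\dot u_i$, so $\dot u=0$. By Lemma 2.3(b), it remains to prove that $\bar x$ is S-exceptional for $F$ whenever $\operatorname{jet}^6F(\bar x)$ is a zero of $\Theta$ close to $\operatorname{jet}^6F_0(0)$.

For such a jet, $F(\bar x)\in\sigma$. The vector

$$\lambda:=\eta_0-\sum_{i=1}^{r-1}\partial_{w_i}\varphi_{\eta_0}(0)\,\eta_{i+1}$$

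lies in $\operatorname{ri}K_0$ and spans $E\cap\ker F'(\bar x)^\top$. So S-MFCQ fails, and $D=\{0\}\times\mathbb R_+\times\mathbb R^{r-1}$.

Put $\varphi:=\varphi_\lambda$ and $\rho:=(\|u\|^4+\|z\|^2)^{1/4}$. Low monomials are absent from $\varphi$, and the weight-four part of $\partial_v\varphi$ is close to $3v^2+\|w\|^2+\|u\|^4$. Hence, near the origin,

$$\partial_v\varphi\ge\tfrac12\rho^4,\qquad\nabla_u\varphi=O(\rho^5). \tag{4.2}$$

Let $\lambda^k\in K$, $(u^k,z^k)\to0$, and $\nabla\varphi_{\lambda^k}(u^k,z^k)\to\xi$. By the observation after Definition 2.1 and (4.1), we may assume $\lambda^k/\|\lambda^k\|\to\lambda/\|\lambda\|$. Modulo $\operatorname{span}\{\eta_2,\dots,\eta_r\}$, write $\lambda^k=t_k\lambda+\alpha_k\eta_1$. Then

$$t_k\nabla_u\varphi(u^k,z^k)\to\xi_u,\qquad\alpha_k+t_k\partial_v\varphi(u^k,z^k)\to\xi_v. \tag{4.3}$$

Here $t_k>0$ eventually, and $\alpha_k\ge0$ because $K_0$ is a facet. Thus $\xi_v\ge0$, and $t_k\partial_v\varphi(u^k,z^k)$ is bounded. Now (4.2) gives $\xi_u=0$, so $\xi\in D$. ∎

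The formula gives a bound that does not depend on $\Gamma$, and it settles the case of the cone-continuity property.

**Corollary 4.3.** Let $n\ge\ell$. Then $\tau_S(\Gamma,n)\ge\kappa(n,\ell)$, with equality if some regular normal cone to $\Gamma$ has dimension $\ell$ and at least two facets. For $\Gamma=\mathbb R^m_-\times\{0\}^p$, both thresholds equal $\kappa(n,m+p)$ if $m\ge2$, and both are infinite if $m\le1$.

*Proof.* By (2.1), $\operatorname{codim}\sigma\ge r_\sigma+1$. The integer $\nu(n-r,r)+r+1-n$ is nonincreasing in $r$ and equals $\kappa(n,\ell)$ for $r=\ell-1$. For convex $\Gamma$, we have $K^M=K^S$. ∎

### 4.2 Bounds for AM-regularity

Let $\pi(d,r)$ be the number of quintic monomials in $d$ variables whose total degree in the last $\min\{d,r\}$ variables is at most one. It is zero if $d\le r$. Set

$$\mu(d,r):=\binom{d+4}4-d+\pi(d,r).$$

Then $r\mapsto\mu(n-r,r)$ is nonincreasing. Each quintic monomial not counted by $\pi(d,r)$ is a quadratic monomial in the last variables times a cubic monomial. Hence

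$$\mu(d,r)\ge\binom{d+5}5-d-\binom{r+1}2\binom{d+2}3. \tag{4.4}$$

**Lemma 4.4.** Let $0\le r\le\ell-1$ and $d:=n-r$. The 5-jets at M-exceptional points of rank $r$ lie in a semialgebraic set of codimension at least $n+\mu(d,r)$.

*Proof.* Fix a cell $\sigma$, and put $E:=\operatorname{span}K^M_\sigma$ and $s:=\dim E>r$. Also fix $\eta_1,\dots,\eta_r$ from a given basis of $E$, the components forming $u$, and a splitting $z=(z',z'')$. There are finitely many such choices.

Let $X$ be the semialgebraic set of pairs $(\operatorname{jet}^5F(\bar x),\lambda)$ with the following properties:

- $F(\bar x)\in\sigma$, the rank is $r$, and $(u,z)$ is a chart;
- $\lambda$ is a unit vector in $E\cap\ker F'(\bar x)^\top$;
- $\nabla^2_{z'z'}\varphi_\lambda(0)$ is nonsingular.

The rank condition has codimension $(s-r)d$, and $\lambda$ ranges over a sphere of dimension $s-r-1$. By (2.1),

$$\dim X\le\dim J^5-s-(s-r)d+(s-r-1)\le\dim J^5-n-1. \tag{4.5}$$

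The reduction (3.3) is defined on all of $X$. The 5-jet of $\psi(\cdot,0)$ and the cubic part $P$ of $\nabla_{z''}\psi(\cdot,0)$ are rational functions on $X$.

Let $\mathcal P$ be the space of polynomials in $u$ with terms of degrees two to five. Choose $\hat y$, semialgebraically in $\lambda$, orthogonal to $\eta_1,\dots,\eta_r$ and with $\lambda^\top\hat y=1$. For $\chi\in\mathcal P$, adding $\chi(u)\hat y$ to $F$ preserves $X$, the chart, $\zeta$, and $P$, and it adds $\chi$ to $\psi(\cdot,0)$. So $X$ is semialgebraically a product $X_0\times\mathcal P$, where the second coordinate is the 5-jet of $\psi(\cdot,0)$ and $P$ depends only on the first.

By Lemma 3.4, at an M-exceptional point with an abnormal $\lambda$ and a maximal splitting, the second coordinate is a quintic form $R$ with $\nabla R=0$ on $Z:=P^{-1}(0)$. We claim that these forms have codimension at least $\pi(d,r)$ among all quintic forms.

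We may assume $d>r$. The map $P$ is odd and has at most $r$ components. By the Borsuk–Ulam theorem, the cone $Z$ meets every $(r+1)$-dimensional subspace nontrivially. A generic such subspace meets an algebraic cone of dimension less than $d-r$ only at the origin. Hence $\dim Z\ge d-r$. After reordering, $u=(u',u'')\in\mathbb R^{d-r}\times\mathbb R^r$, and the projection of $Z$ to the $u'$-space has nonempty interior.

Consider a quintic form $R=R_0(u')+\sum_{i=1}^ru_i''R_i(u')$ whose gradient vanishes on $Z$. Differentiating in $u''$ gives $R_1=\dots=R_r=0$, and differentiating in $u'$ then gives $R_0=0$. Forms of this shape make up a space of dimension $\pi(d,r)$, so the claim follows.

In each fiber $\mathcal P$, the pairs in question therefore lie in a subspace of codimension at least

$$\binom{d+4}4-1-d+\pi(d,r)=\mu(d,r)-1.$$

The union of these subspaces is semialgebraic. Combining this with (4.5) and projecting to $J^5$ completes the proof. ∎

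This gives a general lower bound, and Example 3.7 shows that its quartic part has the right size.

**Theorem 4.5.** Let $n\ge\ell$ and $d:=n-\ell+1$.

(a) For every $\Gamma$,
$$\tau_M(\Gamma,n)\ge\mu(d,\ell-1)\ge\binom{d+4}4-d>\frac{d^4}{24}.$$
For fixed $\ell$, we have $\mu(d,\ell-1)\ge\kappa(n,\ell)-O(n^3)$.

(b) For the set $\Gamma$ from Example 3.7, where $\ell=d+2$,
$$\tau_M(\Gamma,n)\le\binom{d+4}4-d+(d+1)^2(d+2).$$

*Proof.* Assertion (a) follows from Lemmas 2.3(a) and 4.4, the monotonicity of $\mu$, and (4.4).

For (b), use the map and the weights from Example 3.7, with the first $d+1$ components of $F$ defining $z$. Let $\Theta$, defined on 4-jets, consist of the value of $F$ and the coefficients of all nonconstant monomials of weight at most eight in $\varphi_{e_\ell}$. By Lemma 4.1, it is a submersion with

$$L=(d+2)+\binom{d+4}4-1+2(d+1)\binom{d+2}2$$

components. Moving the base point in $z$ changes the value, and moving it in $u_i$ changes the coefficient of $z_iu_i^2$. So the injectivity assumption of Lemma 2.3(b) holds.

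At nearby zeros of $\Theta$, the weight-nine part of $\varphi_{e_\ell}$ consists of terms of types $z^3$ and $zu^3$ and is close to the one in the example. The estimates $\|\nabla_z\varphi_{e_\ell}\|\ge\varepsilon\rho^6$ and $\nabla_u\varphi_{e_\ell}=O(\rho^7)$ thus persist near the origin, with a smaller $\varepsilon>0$. These points are M-exceptional, and $L-n$ is the stated bound. ∎

**Remark 4.6.** The assumption $n\ge\ell$ cannot be dropped. For $\Gamma=\mathbb R^{n+1}_-$ and $F(x)=(x,-\mathbf 1^\top x)$, the gradients positively span $\mathbb R^n$. This property is stable and makes the origin exceptional. Lemma 2.3(b), with $\Theta$ the value of $F$, shows that one parameter suffices.

## 5 Application to complementarity-constrained optimization

We turn to the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad0\le G(x)\perp H(x)\ge0 \tag{MPCC}$$

with $m$ inequalities, $p$ equations, and $q\ge1$ complementarity constraints. As in [11, Section 5], we set $\ell:=m+p+2q$ and

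$$F:=(g,h,-G_1,-H_1,\dots,-G_q,-H_q),\qquad\Gamma:=\mathbb R^m_-\times\{0\}^p\times C^q,$$

where $C:=(\mathbb R_-\times\{0\})\cup(\{0\}\times\mathbb R_-)$. The cells are determined by the signs of the coordinates. At the only zero-dimensional cell $\{0\}$,

$$K^S=\mathbb R^m_+\times\mathbb R^p\times\mathbb R^{2q}_+,\qquad K^M=\mathbb R^m_+\times\mathbb R^p\times N_C(0)^q,$$

and $N_C(0)$ is the union of $\mathbb R^2_+$ and the two coordinate axes. We call the two indices of a complementarity constraint a *pair*.

### 5.1 Exact thresholds for approximate regularity

Although $K^M$ is not convex, the two thresholds agree when there are enough variables.

**Theorem 5.1.** For (MPCC) with $n\ge\ell$, we have

$$\tau_M(\Gamma,n)\le\tau_S(\Gamma,n)=\kappa(n,\ell).$$

If $n\ge2\ell^2$, then $\tau_M(\Gamma,n)=\kappa(n,\ell)$.

*Proof.* The value of $\tau_S$ follows from Corollary 4.3.

**Upper bound.** Use the construction from Theorem 4.2 with $\sigma=\{0\}$. Let $\eta_1$ be the unit vector belonging to $G_1$, and let $K_0:=K^S\cap\eta_1^\perp$. We show that the points obtained there are also AM-regular.

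Let $\lambda^k\in K^M$ generate a limit $\xi$. After passing to a subsequence, we may assume that $\lambda^k/\|\lambda^k\|$ tends to $\lambda/\|\lambda\|$ or to $-\lambda/\|\lambda\|$. In the first case, every pair of $\lambda^k$ eventually has a positive entry. Then $\lambda^k\in K^S$, and AS-regularity applies.

In the second case, $-\lambda\in K^M$, which forces $m=0$ and $q=1$. The $H_1$-entry of $\lambda^k$ is eventually negative, so its $G_1$-entry $\alpha_k$ is zero. Hence (4.2) and (4.3) give $\xi_u=0$. Moreover, $K^M$ contains the hyperplane of vectors with zero $H_1$-entry, which is complementary to $\mathbb R\lambda$. So $D=\{0\}\times\mathbb R^{\ell-1}$, and $\xi\in D$.

**Lower bound.** Let $n\ge2\ell^2$ and $d:=n-\ell+1$. By Lemma 2.3(a), it suffices to confine the jets of a sufficiently high order at M-exceptional points to a semialgebraic set of codimension at least $n+\kappa(n,\ell)$.

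*Step 1: rank at most $\ell-2$.* By (4.4),

$$\mu(d+1,\ell-2)-\kappa(n,\ell)\ge\binom{d+5}4-\binom\ell2\left(\binom{d+3}3+d\right)-2.$$

The right-hand side is nonnegative, because

$$\binom{d+5}4=\frac{d+5}4\left(\binom{d+3}3+\binom{d+3}2\right),\qquad\frac{d+5}4\ge\binom\ell2\ge1,\qquad\binom{d+3}2\ge d+2.$$

So Lemma 4.4 covers these points.

*Step 2: cluster directions for rank $\ell-1$.* In this case, $F(\bar x)=0$ and $\ker F'(\bar x)^\top=\mathbb R\lambda$ with $\lambda\in K:=K^M$. Form an index set $I$ from all inequality indices $i$ with $\lambda_i=0$, together with one index with $\lambda_i=0$ from each pair that has such an index. Put

$$V:=\{\vartheta\in\mathbb R^\ell\mid\vartheta_I=0\}.$$

Then $\lambda$ is interior to $K\cap V$ relative to $V$. Let $\eta_0$ be a unit vector $e_j$ with $\lambda_j\ne0$, and let $\eta_1,\dots,\eta_{\ell-1}$ be the other unit vectors, starting with those indexed by $I$. This gives a chart adapted to $V$, in which $v$ is indexed by $I$. The function $\varphi:=\varphi_\lambda$ differs from $\lambda_j\varphi_{\eta_0}$ by a linear function of $w$.

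Let $(0,\omega)$ be a cluster point as in Lemma 3.1. The conclusion of that lemma means that

$$\text{for each }\vartheta\in\mathbb R^\ell\text{ with }\vartheta_I=\omega,\text{ there is }t\in\mathbb R\text{ with }\vartheta+t\lambda\in K. \tag{5.1}$$

In particular, $\omega$ is nonnegative at inequality indices. Suppose that $\omega_i<0$, where $i$ belongs to a pair $\{i,i'\}$. Then (5.1) requires $\vartheta_{i'}+t\lambda_{i'}=0$. Since $\vartheta_{i'}$ is arbitrary, $\lambda_{i'}\ne0$, and the choice $\vartheta_{i'}=0$ forces $t=0$.

Now set all remaining free entries of $\vartheta$ to $-1$. From $\vartheta\in K$, we see that $I$ contains every inequality index and meets every pair, and that $\omega$ vanishes at all pair indices other than $i$. Consequently, $V\subset K$, so Lemma 3.1 also applies to $-\lambda$. Thus $-\omega$ satisfies (5.1), and $\omega$ vanishes at the inequality indices too. We have shown that every such $\omega$ belongs to

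$$\Omega:=\{\omega\in\mathbb R^c_+\mid\|\omega\|=1\}\cup\{-e_1,\dots,-e_c\}.$$

*Step 3: only one component of $\Omega$ occurs.* There are finitely many choices of the chart and of $\eta_0$. By Lemmas 2.4(a) and 4.1, the jets for which $\varphi(\cdot,0)$ has infinite Milnor number lie in a set of arbitrarily large codimension. So assume that this number is finite.

On any sufficiently small product of open balls around $u=0$ and $z=0$, consider $U:=\{\nabla_u\varphi\ne0\}$. By Lemma 2.4(b), each slice of $U$ with fixed $z$ is a ball with finitely many points removed, and it is connected since $d\ge2$. The set $U$ is open and projects onto the $z$-ball. Hence $U$ is connected, and it is dense in the product.

By (3.1), $\nabla_v\varphi\ne0$ on $U$. In particular, $c\ge1$. By Step 2, shrinking the balls brings $\nabla_v\varphi/\|\nabla_v\varphi\|$ uniformly close to $\Omega$ on $U$. By connectedness, it stays close to a single component of $\Omega$. So (3.2) holds on $U$ with $\gamma=2\cdot\mathbf 1$ or with $\gamma=-2e_i$ for some $i$. By density, it holds near the origin.

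Lemma 3.2 now shows that $\varphi_{\eta_0}$ contains no low monomial. Together with $F(\bar x)=0$, Lemma 4.1 gives codimension at least $\ell+\nu(d,\ell-1)=n+\kappa(n,\ell)$. ∎

### 5.2 Comparison with the subset Mangasarian–Fromovitz condition

For (MPCC), the condition from [11, Definition 4.3] takes the following form. We say that *subMFC* holds at a feasible point $\bar x$ if there are $x^k\to\bar x$, $y^k\to F(\bar x)$, and $\lambda^k\in N_\Gamma(y^k)$ such that:

- $\nabla f(x^k)+F'(x^k)^\top\lambda^k\to0$;
- the set $I:=\{i\mid y^k_i=0\}$ and the signs of the entries of $\lambda^k$ do not depend on $k$;
- the vectors $\operatorname{sgn}(\lambda_i^k)\nabla F_i(\bar x)$, $i\in I$, are positively linearly independent.

This condition implies M-stationarity [11, Theorem 4.5]. Since it involves $f$, we now consider families of pairs $(f,F)$, to which Lemma 2.3 applies unchanged.

**Theorem 5.2.** Consider (MPCC) with $n\ge\ell$, and put $d:=n-\ell+1$.

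(a) In a generic family with at most $d$ parameters, subMFC implies GMFCQ at every feasible point of every member.

(b) All families in some nonempty open set of $(d+1)$-parameter families have a member with an S-stationary strict local minimizer at which subMFC holds, while AM- and AS-regularity both fail.

*Proof.* (a) Suppose that subMFC holds and GMFCQ fails. Put $E:=\operatorname{span}K^M$ and $s:=\dim E$, and let $r\le s-1$ be the rank. By M-stationarity, $\nabla f(\bar x)\in F'(\bar x)^\top E$. The conditions on the value, on the rank, and on $\nabla f(\bar x)$ have total codimension at least

$$s+(s-r)(n-r)+(n-r)\ge s+2(n-s+1)\ge n+d+1.$$

Apply Lemma 2.3(a).

(b) For $(u,z)\in\mathbb R^d\times\mathbb R^{\ell-1}$, set

$$F_0(u,z):=(z,\,-\mathbf 1^\top z-\|u\|^2),\qquad f_0(u,z):=-\mathbf 1^\top z+\|u\|^2.$$

For nearby 2-jets, use the chart given by $u$ and the first $\ell-1$ components of $F$. Let $\Theta$ consist of $F$, $\nabla_uF_\ell$, and $\nabla_uf$ at the base point. It is a submersion with $\ell+2d=n+d+1$ components, and the injectivity assumption of Lemma 2.3(b) clearly holds.

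At a nearby zero of $\Theta$, we have $\nabla_zf(0)<0$ and $\nabla_uf(0)=0$, and $\nabla^2_{uu}f(0)$ is positive definite. Feasible points satisfy $z\le0$, so the base point $\bar x$ is a strict local minimizer.

The kernel of $F'(\bar x)^\top$ contains a vector $\bar\lambda$ close to $\mathbf 1$, so $\bar\lambda\in K^S$. The matrix $\nabla^2_{uu}\varphi_{\bar\lambda}(0)$ is negative definite, which is incompatible with (3.1). By Lemma 3.1 with $V=\mathbb R\bar\lambda$, both regularity conditions fail.

Finally, take $x^k:=\bar x$, $y^k:=-e_\ell/k$, and $\lambda^k:=(-\nabla_zf(0),0)$. Then $\lambda^k\in N_\Gamma(y^k)\cap K^S$ and $\nabla f(\bar x)+F'(\bar x)^\top\lambda^k=0$. On $I=\{1,\dots,\ell-1\}$, the multipliers are positive and the gradients are linearly independent. So subMFC holds, and $\bar x$ is S-stationary. ∎

Omitting $\nabla_uf$ from $\Theta$ in this proof shows that GMFCQ and S-MFCQ fail in an open set of one-parameter families. Below the threshold $\kappa(n,\ell)$, AM-regularity is generically no longer independent of the other two conditions.

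**Corollary 5.3.** Consider (MPCC) with $n\ge2\ell^2$, and let $b<\kappa(n,\ell)$. In a generic $b$-parameter family of constraints, every AM-regular feasible point of every member satisfies GMFCQ and is AS-regular. It also satisfies subMFC for every objective function for which it is AM-stationary.

*Proof.* Theorem 5.1 gives GMFCQ, which implies S-MFCQ and hence AS-regularity. If the point is AM-stationary, then it is M-stationary with some multiplier $\lambda$.

Since there are finitely many cells, we find $y^k\to F(\bar x)$ in a single cell $\sigma$ with $\lambda\in K^S_\sigma\subset K^M$. Let $I$ be the set of zero entries of $y^k$. The cone $K^S_\sigma$ is a product of factors $\mathbb R$ or $\mathbb R_+$ for $i\in I$, and $\{0\}$ for $i\notin I$. Set

$$\lambda^k:=\lambda+\frac1k\sum_{i\in I}e_i\in K^S_\sigma.$$

For large $k$, the entries of $\lambda^k$ in $I$ are nonzero and have constant signs. Every nonnegative combination of the vectors $\operatorname{sgn}(\lambda^k_i)e_i$, $i\in I$, belongs to $K^S_\sigma$. So GMFCQ gives the required positive linear independence, and subMFC holds with $x^k:=\bar x$. ∎

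## 6 Final remarks

AM- and AS-regularity are stated in terms of first derivatives, but at points with abnormal multipliers they restrict derivatives up to order five. For smooth systems with $n\ge\ell$, this led to the exact threshold of AS-regularity for every disjunctive set, to general lower bounds for AM-regularity, and to the exact threshold of AM-regularity for MPCCs with $n\ge2\ell^2$. For such MPCCs and any number $b$ of parameters with $n-\ell+2\le b<\kappa(n,\ell)$, subMFC covers degenerate local minimizers that persist under perturbation of the family. In the same range, no constraint qualification that turns AM-stationarity into M-stationarity generically improves on GMFCQ.

We have not determined $\tau_M$ exactly for general disjunctive sets, or for MPCCs with $\ell\le n<2\ell^2$. The directional refinements of AM-regularity from [5] rest on a stronger necessary optimality condition and are not covered by our bounds. Their thresholds remain to be computed.
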